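# A Short Proof of Query Efficient Structured Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of choosing, from a finite family $\mathcal F$, a near-best approximation to a matrix $A$ that is available only through the products $x\to Ax$ and $x\to A^{\mathsf T}x$. Amsel et al. showed that $\tilde O(\sqrt{\log|\mathcal F|})$ products suffice, by adaptively simulating an iterative elimination method. We give a shorter proof, with no iteration and no adaptivity. It rests on one observation: the member of $\mathcal F$ that best fits $O(\sqrt{\log|\mathcal F|})$ random queries is near-optimal up to an error of rank $O(\sqrt{\log|\mathcal F|})$, which a standard low-rank sketch then removes. The proof is elementary and self-contained, uses only $\pm1$ queries, and loses no $\log\log|\mathcal F|$ factors. One more sketch improves the approximation factor to $1+\epsilon$.

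## 1 Introduction

Many matrices in scientific computing and machine learning can be applied to a vector but are too expensive to write down. Solution operators of linear PDEs and Hessians of large models are typical examples. One often wants an explicit, structured surrogate for such a matrix, and the main cost of finding one is the number of matrix-vector products used.

### 1.1 From Matrix-Vector Products to Structured Approximation

A *matvec query* to $A\in\mathbb R^{n\times n}$ returns $Ax$ or $A^{\mathsf T}x$ for a chosen vector $x$. An algorithm is *non-adaptive* if it chooses all of its queries before seeing any response. Amsel et al. [Ams+25] study the following problem.

**Problem 1.** *Given a finite family $\mathcal F\subset\mathbb R^{n\times n}$ and matvec access to $A$, find $\tilde B\in\mathcal F$ with*
$$\|A-\tilde B\|_F\le C\cdot \mathrm{OPT},\qquad\text{where }\ \mathrm{OPT}=\min_{B\in\mathcal F}\|A-B\|_F .$$

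The usual solution is to draw a random matrix $S$ and minimize $\|AS-BS\|_F$ over $B\in\mathcal F$. A union bound shows that $O(\log|\mathcal F|)$ columns suffice.

### 1.2 Prior Work

The main theorem of [Ams+25] states that $\tilde O(\sqrt{\log|\mathcal F|})$ queries suffice for a constant $C$. That paper proves the realizable case, $A\in\mathcal F$. Its full version [Ams+26] proves the general case, with $C=3+\epsilon$ and $\tilde O(\sqrt{\log|\mathcal F|}/\epsilon^2)$ queries. It also shows that $\Omega(\sqrt{\log|\mathcal F|})$ queries are necessary for constant $C$.

The proof in [Ams+26], which is the simplest that we know of, has three layers. A one-sided algorithm shrinks a candidate set over many rounds. A two-sided algorithm simulates it, using a dichotomy: each round either eliminates very many candidates or can be simulated from a left sketch. Finally, a binary search supplies the estimate of OPT that both algorithms need. The method is adaptive, and [Ams+26] leaves open whether adaptivity is necessary.

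An update to [Ams+26] reports that language models can bootstrap the constant factor to $1+\epsilon$, and links to a human-verified note. We have not seen that note. Our Section 4 also bootstraps from a constant factor and may overlap with it.

### 1.3 Beyond Candidate Elimination

A sketch with $O(k)$ columns misses a fixed error matrix $A-B$ with probability $2^{-\Omega(k)}$. This is tight for some errors of rank one, which is why the usual solution needs $k\approx\log|\mathcal F|$. However, an error that is spread over $k$ directions is missed only with probability $2^{-\Omega(k^2)}$. So if we run the usual solution with $k\approx\sqrt{\log|\mathcal F|}$, its answer may be poor, but it can be poor in only $k$ directions. Another $O(k)$ queries learn those directions.

The tools needed to carry this out are known. The $2^{-\Omega(k^2)}$ bound comes from Odlyzko's lemma [Odl88] and its robust versions [LMOT07; RV13]. The low-rank correction is the two-sided sketch of [CW09; TYUC17], analyzed through sketched regression as in [Sar06; HMT11]. Our contribution is the observation that these two steps together solve Problem 1.

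### 1.4 Our Contributions

We prove the main theorem of [Ams+25] in the following stronger form.

**Theorem 1.** *For every finite $\mathcal F\subset\mathbb R^{n\times n}$, every $A\in\mathbb R^{n\times n}$ and every $\delta\in(0,1)$, Algorithm 1 makes $O(\sqrt{\log|\mathcal F|}+\log(1/\delta))$ non-adaptive queries with $\pm1$ entries. With probability at least $1-\delta$, it returns $\tilde B\in\mathcal F$ such that*
$$\|A-\tilde B\|_F\le 649\cdot\mathrm{OPT}.$$

The whole proof is in Sections 2.3 and 3. It needs no candidate set, no simulation and no estimate of OPT. It uses one concentration bound, which we prove. By the lower bound of [Ams+26], the dependence on $|\mathcal F|$ is optimal up to a constant.

Setting $\mathrm{OPT}=0$ gives the realizable theorem of [Ams+25]. That case also has a very short direct proof, which we give as a warm-up.

**Theorem 2.** *If $A\in\mathcal F$, then $5\lceil\sqrt{\log|\mathcal F|}+\log(4/\delta)\rceil$ non-adaptive $\pm1$ queries recover $A$ with probability at least $1-\delta$.*

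We have not optimized the constant in Theorem 1, because one more sketch removes it. The next result, proved in Section 4, implies the $3+\epsilon$ theorem of [Ams+26].

**Theorem 3.** *For every finite $\mathcal F$, every $A$ and all $\epsilon,\delta\in(0,1)$, Problem 1 can be solved with $C=1+\epsilon$, with probability at least $1-\delta$, using $O\big(\sqrt{\log(|\mathcal F|/\delta)}/\epsilon+\log(1/\delta)\big)$ non-adaptive $\pm1$ queries.*

**Remark 1.** The guarantee in [Ams+25] is printed with a strict inequality. This must be read as non-strict when $\mathrm{OPT}=0$. Otherwise it follows from Theorem 1 with $C=650$.

## 2 Preliminaries

**Notation.** We write $\|X\|_2$ for the spectral norm, $X^\dagger$ for the pseudoinverse, and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. The singular values of $X$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $[X]_r$ is its SVD truncated to the top $r$ terms. The *stable rank* of $X\neq0$ is $\|X\|_F^2/\|X\|_2^2\ge1$.

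A *sketch of width $q$* is an $n\times q$ matrix $S$ with independent entries, uniform on $\{\pm1/\sqrt q\}$. Computing $AS$ or $A^{\mathsf T}S$ takes $q$ queries with $\pm1$ entries, followed by rescaling.

We use $\log$ for the base-2 logarithm. We assume $|\mathcal F|\ge2$, since otherwise no queries are needed. Throughout, $k$ is an integer with $k\ge\sqrt{\log|\mathcal F|}+\log(4/\delta)$, and until Section 4 it is the smallest such integer. Then $k^2-\log|\mathcal F|\ge k$, so
$$|\mathcal F|\cdot2^{-k^2}\le2^{-k}\le\delta/4. \tag{1}$$

### 2.1 Rank Testing

The following claim is used only in the warm-up. Part (a) is Odlyzko's lemma [Odl88].

**Claim 1.** *If $X\in\mathbb R^{m\times n}$ has rank $r$ and $S$ is a sketch of width $q$, then*

*(a) $\Pr[XS=0]\le2^{-rq}$, and*

*(b) $\Pr[\operatorname{rank}(XS)<r]\le2^{r-q}$.*

*Proof.* (a) Let $v$ be a column of $S$. Choose $r$ linearly independent columns of $X$, and fix the entries of $v$ outside those $r$ positions. At most one of the $2^r$ remaining sign patterns gives $Xv=0$. The $q$ columns of $S$ are independent.

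(b) Reveal the columns of $XS$ one at a time. Let $P$ project orthogonally to those seen so far, and let $d=\operatorname{rank}(PX)$, which is $r$ minus their rank. The next column $Xv$ lowers $d$ by one unless $PXv=0$, which by (a) has probability at most $2^{-d}$. Hence the next value of $2^d-1$ has expectation at most $2^{d-1}+\frac12-1=\frac12(2^d-1)$. After $q$ steps, $\Pr[d\ge1]\le\mathbb E[2^d-1]\le2^{r-q}$. □

### 2.2 Warm-Up: The Realizable Setting

*Proof of Theorem 2.* Draw independent sketches $S_1,S_2,S_3$ of widths $k,2k,2k$, and query $AS_1$, $AS_2$ and $A^{\mathsf T}S_3$. Let $B_0$ be the first member of $\mathcal F$ with $B_0S_1=AS_1$, and set $E=A-B_0$. By Claim 1(a) and a union bound over $\mathcal F$, we have $\operatorname{rank}(E)<k$ except with probability $|\mathcal F|2^{-k^2}$.

We can compute $ES_2$ and $S_3^{\mathsf T}E$ from the responses. Let $Q$ be an orthonormal basis for the range of $ES_2$. Apply Claim 1(b) to $E$ and $S_2$, and then to $Q^{\mathsf T}$ and $S_3$. Except with probability $2\cdot2^{-k}$, the columns of $Q$ span the range of $E$, and $S_3^{\mathsf T}Q$ has full column rank. In that case
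$$A=B_0+Q(S_3^{\mathsf T}Q)^\dagger S_3^{\mathsf T}E .$$
By (1), the total failure probability is less than $\delta$. □

### 2.3 Norm Testing

For general $A$, stable rank takes the place of rank. The next claim is a constant-factor case of the Hanson–Wright inequality [RV13]. We include a direct proof so that Theorem 1 does not depend on that inequality. The Gaussian comparison used for the upper tail is standard.

**Claim 2.** *If $X\in\mathbb R^{m\times n}$ has stable rank $\rho$ and $S$ is a sketch of width $q$, then except with probability $2e^{-q\rho/10}$,*
$$\tfrac12\|X\|_F\le\|XS\|_F\le2\|X\|_F .$$

*Proof.* Scale so that $\|X\|_2=1$ and $\sum_i\sigma_i^2=\rho$. Let $v$ be uniform on $\{\pm1\}^n$. We use $\cosh t\le e^{t^2/2}$, and the bounds $1-t/2\ge2^{-t}$ and $1+t\ge2^t$ for $t\in[0,1]$.

For the upper tail, let $g$ be a standard Gaussian vector. Then
$$\mathbb E\,e^{\|Xv\|^2/4}=\mathbb E\,e^{g^{\mathsf T}Xv/\sqrt2}\le\mathbb E\,e^{\|X^{\mathsf T}g\|^2/4}=\prod_i(1-\sigma_i^2/2)^{-1/2}\le2^{\rho/2}.$$

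For the lower tail, write $I+X^{\mathsf T}X=U^{\mathsf T}U$ with $U$ upper triangular. Its diagonal entries $a_i$ satisfy $a_i^2\le(U^{\mathsf T}U)_{ii}\le2$. We have
$$n+\|Xv\|^2=\|Uv\|^2=\sum_i(a_iv_i+w_i)^2,$$
where $w_i$ depends only on $v_{i+1},\dots,v_n$. Moreover,
$$\mathbb E_{v_i}\,e^{-(a_iv_i+w_i)^2/4}=e^{-(a_i^2+w_i^2)/4}\cosh(a_iw_i/2)\le e^{-a_i^2/4}.$$
Averaging over $v_1,v_2,\dots,v_n$ in turn, and using $e^{t-1}\ge t$, gives
$$\mathbb E\,e^{-\|Xv\|^2/4}\le\prod_ie^{-(a_i^2-1)/4}\le\prod_i(a_i^2)^{-1/4}=\det(I+X^{\mathsf T}X)^{-1/4}\le2^{-\rho/4}.$$

Finally, $q\|XS\|_F^2$ is a sum of $q$ independent copies of $\|Xv\|^2$. By Markov's inequality, it exceeds $4q\rho$ with probability at most $(\sqrt2/e)^{q\rho}$, and it falls below $q\rho/4$ with probability at most $(e^{1/16}2^{-1/4})^{q\rho}$. Both are at most $e^{-q\rho/10}$. □

## 3 Main Result

The algorithm is the one from the warm-up, with exact matches replaced by best fits. Ties are broken by a fixed ordering of $\mathcal F$.

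---
**Algorithm 1** Fit, Correct, and Round

**Input:** Finite family $\mathcal F$, integer $k$ as in Section 2, matvec access to $A$.
**Output:** A matrix $\tilde B\in\mathcal F$.

1. Draw independent sketches $S_1,S_2,S_3$ of widths $50k,\ 50k,\ 50^2k$. Query $AS_1$, $AS_2$ and $A^{\mathsf T}S_3$.
2. *Fit.* Let $B_0$ minimize $\|AS_1-BS_1\|_F$ over $B\in\mathcal F$. Write $E=A-B_0$.
3. *Correct.* Let $Q$ be an orthonormal basis for the range of $ES_2$, and set $\hat A=B_0+Q(S_3^{\mathsf T}Q)^\dagger S_3^{\mathsf T}E$. (If $ES_2=0$, set $\hat A=B_0$.)
4. *Round.* Return the $\tilde B\in\mathcal F$ that is closest to $\hat A$ in Frobenius norm.

---

The analysis uses one lemma for Line 2 and one for Line 3. The first says that a sketch almost never misses what lies beyond the top singular directions.

**Lemma 1.** *Fix $X\in\mathbb R^{n\times n}$ and an integer $r\geq1$, and let $S$ be a sketch of width $50r$. Except with probability $2^{-r^2}$,*
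$$\|X-[X]_r\|_F\le2\|XS\|_F .$$

*Proof.* Assume $\operatorname{rank}(X)>r$, since otherwise the left side is zero. Form $X'$ from the SVD of $X$ by replacing each $\sigma_i$ with $\min(\sigma_i,\sigma_r)$. This multiplies $X$ on the left by a contraction, so $\|X'S\|_F\le\|XS\|_F$. Also, $\|X'\|_2=\sigma_r$ and
$$\|X'\|_F^2=r\sigma_r^2+\|X-[X]_r\|_F^2, \tag{2}$$
so $X'$ has stable rank at least $r$. By Claim 2, except with probability $2e^{-5r^2}\le2^{-r^2}$,
$$\|X-[X]_r\|_F\le\|X'\|_F\le2\|X'S\|_F\le2\|XS\|_F.\qquad\square$$

The second is the familiar guarantee for sketched least squares [Sar06].

**Lemma 2.** *Fix $X\in\mathbb R^{n\times n}$, an integer $r\ge1$, and $V\in\mathbb R^{n\times d}$ with $d\le r$ orthonormal columns. Let $S$ be a sketch of width $50r$. Except with probability $2^{-r}$,*
$$\|X-V(S^{\mathsf T}V)^\dagger S^{\mathsf T}X\|_F\le9\,\|X-VV^{\mathsf T}X\|_F .$$

*Proof.* The case $d=0$ is trivial. Otherwise, let $M=S^{\mathsf T}V$ and $T=X-VV^{\mathsf T}X$. By the usual volume bound, the unit sphere of $\mathbb R^d$ has a $\frac19$-net of at most $19^r$ points. Apply Claim 2 to $T^{\mathsf T}$ (if it is nonzero) and to $(Vx)^{\mathsf T}$ for each $x$ in the net. Except with probability $2(19^r+1)e^{-5r}\le2^{-r}$, we get $\|S^{\mathsf T}T\|_F\le2\|T\|_F$, and $\frac12\le\|Mx\|\le2$ on the net.

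It follows that $\|M\|_2\le2+\frac19\|M\|_2$, so $\|M\|_2\le\frac94$. Hence $\|Mx\|\ge\frac12-\frac19\cdot\frac94=\frac14$ for every unit vector $x$. Thus $\|M^\dagger\|_2\le4$ and $M^\dagger M=I$. The latter gives
$$X-VM^\dagger S^{\mathsf T}X=T-VM^\dagger S^{\mathsf T}T, \tag{3}$$
and the right side has norm at most $\|T\|_F+4\cdot2\|T\|_F$. □

*Proof of Theorem 1.* Let $B^*\in\mathcal F$ attain OPT.

**Fit.** Apply Lemma 1 with $r=k$ to $A-B$ for every $B\in\mathcal F$, and apply Claim 2 to $A-B^*$ (if it is nonzero). Except with probability $|\mathcal F|2^{-k^2}+2^{-k}$,
$$\|E-[E]_k\|_F\le2\|(A-B_0)S_1\|_F\le2\|(A-B^*)S_1\|_F\le4\cdot\mathrm{OPT}. \tag{4}$$

**Correct.** Condition on $S_1$, which fixes $E$. Apply Lemma 2 with $X=E^{\mathsf T}$, $S=S_2$, $r=k$, and $V$ the top $\min(k,n)$ right singular vectors of $E$. After transposing, it gives a matrix $Y$ of the form $ES_2W$ with $\|E-Y\|_F\le9\|E-[E]_k\|_F$. Since $(I-QQ^{\mathsf T})Y=0$,
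$$\|E-QQ^{\mathsf T}E\|_F=\|(I-QQ^{\mathsf T})(E-Y)\|_F\le9\|E-[E]_k\|_F. \tag{5}$$
Now condition on $S_2$ as well, which fixes $Q$. Lemma 2 with $X=E$, $S=S_3$, $r=50k$ and $V=Q$ gives
$$\|A-\hat A\|_F\le9\|E-QQ^{\mathsf T}E\|_F. \tag{6}$$

**Round.** Together, (4)–(6) give $\|A-\hat A\|_F\le324\cdot\mathrm{OPT}$. By the choice of $\tilde B$,
$$\|A-\tilde B\|_F\le\|A-\hat A\|_F+\|\hat A-B^*\|_F\le2\|A-\hat A\|_F+\mathrm{OPT}\le649\cdot\mathrm{OPT}.$$
By (1), the total failure probability is at most $|\mathcal F|2^{-k^2}+3\cdot2^{-k}\le\delta$.

**Query complexity.** Line 1 makes $O(k)$ non-adaptive queries. No others are needed, because $ES_2=AS_2-B_0S_2$ and $S_3^{\mathsf T}E=(A^{\mathsf T}S_3)^{\mathsf T}-S_3^{\mathsf T}B_0$. □

## 4 Approximation Factor $1+\epsilon$

To prove Theorem 3, we change only the rounding step. The residual $A-\hat A$ turns out to have small spectral norm, which makes its inner products with known matrices easy to estimate. Removing a low-rank part before estimating a trace is the idea behind Hutch++ [MMMW21].

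In this section only, we cite two standard bounds. Part (a) is [RV13, Theorem 3.2] with $s=t=1$. Part (b) is the Hanson–Wright inequality [RV13, Theorem 1.1], applied to $\frac1qI_q\otimes M$.

**Fact 1.** *There are absolute constants $c_1\ge1$ and $c_2>0$ such that, for any fixed nonzero $M\in\mathbb R^{n\times n}$, any $u>0$, and a sketch $S$ of width $q$:*

*(a) $\|MS\|_2\le c_1\big(\|M\|_F/\sqrt q+\|M\|_2\big)$, except with probability $2^{-q}$.*

*(b) $|\operatorname{tr}(S^{\mathsf T}MS)-\operatorname{tr}M|\le u$, except with probability $2\exp\big(-c_2q\min\{u^2/\|M\|_F^2,\ u/\|M\|_2\}\big)$.*

**Lemma 3.** *Let $K=4(1+8c_1)^2$. Except with probability $6\cdot2^{-k}$, the residual $R=A-\hat A$ of Algorithm 1 satisfies*
$$\|R\|_F\le K\cdot\mathrm{OPT}\qquad\text{and}\qquad\|R\|_2\le K\cdot\mathrm{OPT}/\sqrt k .$$

*Proof.* We repeat (4)–(6) in the norm $N(X)=\max\{\|X\|_F,\sqrt k\|X\|_2\}$. This norm is invariant under transposition and satisfies $N(YX)\le\|Y\|_2N(X)$.

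By (2) with $r=k$, we have $N(X-[X]_k)\le\|X'\|_F$. So the events behind (4) also give $N(E-[E]_k)\le4\cdot\mathrm{OPT}$.

In both uses of Lemma 2 the sketch has width at least $k$. At an extra failure probability of $2^{-k}$ each, Fact 1(a) gives $\sqrt k\|S^{\mathsf T}T\|_2\le2c_1N(T)$, and therefore $N(S^{\mathsf T}T)\le2c_1N(T)$. The right side of (3) then has $N$-norm at most $(1+8c_1)N(T)$. Hence (5) and (6) hold in the norm $N$ with $1+8c_1$ in place of $9$, and $N(R)\le K\cdot\mathrm{OPT}$. □

*Proof of Theorem 3.* Set
$$\eta=\frac{\epsilon}{12K(K+1)},\qquad k=\left\lceil\sqrt{\log|\mathcal F|}+\log\frac{12}\delta+\frac1\eta\sqrt{\frac{\ln(4|\mathcal F|/\delta)}{c_2}}\right\rceil .$$
Run Lines 1–3 of Algorithm 1. Also query $AS_4$ for an independent sketch $S_4$ of width $k$, which gives $RS_4=AS_4-\hat AS_4$.

For each $B\in\mathcal F$, let $D=\hat A-B$. Form $D'$ from $D$ by setting to zero all singular values larger than $\theta=\|D\|_F/(\eta\sqrt k)$. Return the $\tilde B\in\mathcal F$ that minimizes
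$$s(B)=\|D\|_F^2+2\langle RS_4,D'S_4\rangle .$$

**Correctness.** Condition on $S_1,S_2,S_3$ for which Lemma 3 holds. This excludes probability at most $\delta/2$. Fix $B$, and let $u=\eta K\cdot\mathrm{OPT}\cdot\|D\|_F$. We claim that, except with probability $\delta/(2|\mathcal F|)$,
$$|\langle RS_4,D'S_4\rangle-\langle R,D\rangle|\le2u. \tag{7}$$
If $R=0$ or $D=0$ this is trivial. Otherwise, the discarded singular values sum to at most $\|D\|_F^2/\theta$, so
$$|\langle R,D-D'\rangle|\le\|R\|_2\cdot\eta\sqrt k\,\|D\|_F\le u .$$
The matrix $M=R^{\mathsf T}D'$ satisfies
$$\|M\|_F\le\|R\|_2\|D\|_F\le\frac{u}{\eta\sqrt k},\qquad\|M\|_2\le\|R\|_2\,\theta\le\frac{u}{\eta^2k}.$$
By Fact 1(b), or trivially if $M=0$, we have $|\langle RS_4,D'S_4\rangle-\langle R,D'\rangle|\le u$ except with probability $2e^{-c_2\eta^2k^2}\le\delta/(2|\mathcal F|)$. This proves (7).

By a union bound, Lemma 3 and (7) for every $B$ hold together with probability at least $1-\delta$. Now
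$$\|A-B\|_F^2=\|R\|_F^2+\|D\|_F^2+2\langle R,D\rangle .$$
Also, $\mathrm{OPT}\le\|A-B\|_F$ and $\|D\|_F\le\|A-B\|_F+\|R\|_F\le(K+1)\|A-B\|_F$. Therefore
$$\Big|\,s(B)+\|R\|_F^2-\|A-B\|_F^2\,\Big|\le4u\le\frac\epsilon3\|A-B\|_F^2 .$$
Since $\|R\|_F^2$ does not depend on $B$, the minimizer of $s$ satisfies
$$\|A-\tilde B\|_F^2\le\frac{1+\epsilon/3}{1-\epsilon/3}\,\mathrm{OPT}^2\le(1+\epsilon)\,\mathrm{OPT}^2 .$$

**Query complexity.** All four sketches are drawn in advance. Their total width is $O(k)=O\big(\sqrt{\log(|\mathcal F|/\delta)}/\epsilon+\log(1/\delta)\big)$. □
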